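# ON THE SINGLE-VALUEDNESS OF PSEUDO-LIPSCHITZIAN INVERSES OVER FANS WITH DENSE GALE DIAGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gowda and Sznajder proved that a piecewise affine function whose inverse is pseudo-Lipschitzian at an interior point of the range is locally one-to-one, provided that its branching number is at most four. We ask how far this proviso can be weakened when the local subdivision is a complete simplicial fan in $R^n$ with $n+r$ rays. For each $r\ge4$, we show that it can be dropped on every polytopal fan whose Gale diagram is sufficiently dense in the sphere. These fans have the largest possible branching number, $r+2$. For fixed $r\ge4$, a uniformly random Gale diagram gives such a fan with probability tending to one as $n\to\infty$. As $r$ varies, the normal fan of every simple polytope occurs, combinatorially, among their links. The threshold is sharp: if $r\le3$, or if $n\le3$, the conclusion fails on every simplicial fan with branching number above four. For $r=3$ we determine all possible values of the index.

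**Key words.** Pseudo-Lipschitzian mapping, coherent orientation, branching number, simplicial fan, Gale diagram.

**AMS subject classifications.** 90C33, 49J53, 52B35

## 1. Introduction.

Let $f:R^n\to R^n$ be piecewise affine and let $y^*=f(x^*)$. The inverse $f^{-1}$ is *pseudo-Lipschitzian* around $(y^*,x^*)$ when, for some constant $\alpha$ and some neighborhoods $U$ of $x^*$ and $V$ of $y^*$,

$$f^{-1}(y_1)\cap U\subseteq f^{-1}(y_2)+\alpha\|y_1-y_2\|\,\mathbb B\qquad\text{for all } y_1,y_2\in V. \tag{1}$$

Here $\mathbb B$ is the closed unit ball. In this form, (1) includes the requirement that $y^*$ be interior to the range. Gowda and Sznajder [5, Theorem 3.2] showed that (1) holds exactly when $f$ is *coherently oriented* at $x^*$, which means that the determinants of its pieces at $x^*$ are all positive or all negative. They concluded that $f$ is one-to-one near $x^*$ if, in addition, the *branching number* is at most four. This number is the largest number of cells around a face of codimension two in the local subdivision.

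We study this extra hypothesis when the local subdivision is a complete simplicial fan. This is the case in which the values of $f$ on the rays can be chosen freely, as in the linear complementarity problem. Call the fan *forcing* if every coherently oriented function that is linear on its cones is one-to-one. The forcing fans are thus the fans on which the pseudo-Lipschitzian property implies single-valuedness of the inverse. Write the number of rays as $n+r$. The branching number is then at most $r+2$.

Our main result, Theorem 4.1, says that for each $r\ge4$ *every* fan with a sufficiently dense Gale diagram is forcing, although its branching number is $r+2$. Hence forcing fans have unbounded branching numbers, and they are the rule among fans with random Gale diagrams. Moreover, no polytopal link is an obstruction to being forcing. In contrast, when $r\le3$ or $n\le3$, a fan is forcing only if its branching number is at most four (Theorem 3.2).

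For a uniformly random Gale diagram, with $r$ fixed and $n\to\infty$, the following holds with probability tending to one.

| | Branching number | Number of preimages of a generic point under a coherently oriented function |
|---|---|---|
| $r\le2$ | at most $4$ | always $1$ |
| $r=3$ | $5$ | $1$ or $k$, where $k\sim n/4$; both occur |
| $r\ge4$ | $r+2$ | always $1$ |

Three lines of earlier work are relevant.

The sufficiency of branching number four is due to Kuhn and Löwen [8]. It covers the orthant fan, treated by Samelson, Thrall and Wesler [11]. As shown in [5], it also accounts for the theorem of Dontchev and Rockafellar [4] on affine variational inequalities. Planar examples show that four cannot be replaced by five for all subdivisions at once; see [10].

In [14], Scholtes proved that coherent orientation implies injectivity if, for some $l\ge2$, faces of codimension $l$ exist and each lies in at most $2l$ cells. The fans of Theorem 4.1 violate this condition for every $l$.

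In discrete geometry, the same question is whether determinant signs suffice for a vector configuration to realize a simplicial sphere as a fan. Crespo Ruiz and Santos [2] reduce it to winding numbers around faces of codimension two, which remain to be checked at faces lying in five or more cells. In toric topology the degree appears as a Todd genus [7], and Choi and Park [1] studied the fan property under wedges. Our theorem shows that for dense diagrams with $r\ge4$ the winding numbers need not be checked. The model of random Gale diagrams is that of Schneider [12], following a suggestion of Gale.

The proof of Theorem 4.1 has two parts. A parity argument, which rests on the three pentagons of a cube with one corner cut off, excludes branching on subdiagrams that stay away from degeneracy. A dense diagram also has many nearly degenerate subdiagrams, and these are handled by an exchange argument.

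## 2. Preliminaries.

Throughout, a *fan* is a complete simplicial fan, and the fans in our theorems have dimension $n\ge2$. We fix a generator $e_s$ of each ray $s$ of a fan $\Sigma$ and identify a cone with its set of rays. A *wall* is a cone of codimension one. A *function on* $\Sigma$ is a map $f:R^n\to R^n$ that is linear on each cone. It is determined by the vectors $a_s=f(e_s)$, which are arbitrary.

The *link* of a cone $\sigma$ is the fan in $R^n/\operatorname{span}\sigma$ formed by the images of the cones containing $\sigma$. A coherently oriented $f$ induces a coherently oriented function $f_\sigma$ on the link, with values in $R^n/\operatorname{span}f(\sigma)$.

We use standard facts about degree; see [13], [15]. Under a coherently oriented $f$, all points outside the images of the walls have the same number $d(f)\ge1$ of preimages. This number is the absolute value of the index of $f$ at the origin. Put $d(\sigma)=d(f_\sigma)$. This is the absolute value of the index of $f$ at any relative interior point of $\sigma$, and it equals one for walls and maximal cones. If $\sigma_x$ is the smallest cone containing $x$, then

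$$d(f)=\sum_{x\in f^{-1}(y)}d(\sigma_x)\qquad\text{for every } y\in R^n. \tag{2}$$

Consequently $f$ is one-to-one if and only if $d(f)=1$, and $d(\sigma)\le d(\tau)$ whenever $\tau\subseteq\sigma$.

**DEFINITION 1.** *The set of degrees $d(f)$ of the coherently oriented functions on $\Sigma$ is denoted by $D(\Sigma)$. The fan is* forcing *if $D(\Sigma)=\{1\}$.*

The identity shows that $1\in D(\Sigma)$. The set $D(\Sigma)$ depends only on the combinatorial type of $\Sigma$. We regard a fan in $R^3$ as a triangulated 2-sphere, and the *valence* of a ray is the number of maximal cones containing it. The next proposition is well known; compare [2], [8].

**PROPOSITION 2.1.** *Let $f$ be a coherently oriented function on $\Sigma$.*

(a) *If $d(f)>1$, then $d(\sigma)>1$ for some cone $\sigma$ of codimension two.*

(b) *If a cone $\sigma$ of codimension two lies in $l$ maximal cones, then $d(\sigma)<l/2$.*

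(c) *If $n=3$, then $\sum_s(d(s)-1)=2d(f)-2$, where the sum is over the rays. In particular, there cannot be exactly one ray with $d(s)>1$.*

*Proof.* (a) Let $\sigma$ be inclusion-maximal with $d(\sigma)>1$, and let $c\ge2$ be its codimension. Then $f_\sigma$ is a local homeomorphism away from the origin, so it induces a covering of $S^{c-1}$ by itself. Such a covering has one sheet if $c\ge3$. Hence $c=2$.

(b) The images of the $l$ sectors of the link have angles less than $\pi$, and these angles sum to $2\pi d(\sigma)$.

(c) With $v$ rays there are $2v-4$ spherical image triangles. Their angles sum to $2\pi\sum_sd(s)$ and their areas sum to $4\pi d(f)$. The formula for the area of a spherical triangle gives the identity. The last assertion follows from $d(s)\le d(f)$. □

**LEMMA 2.2.** *Let $f$ be coherently oriented and let $s$ be a ray. Suppose that $f(x)=a_s$ with $x\ne e_s$, and let $F$ be any maximal cone containing $x$.*

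(a) *Neither $F$ nor any maximal cone sharing a wall with $F$ contains $s$.*

(b) *If $\{s,t\}$ is a cone and $d(t)=1$, then $F$ does not contain $t$.*

*Proof.* Two maximal cones with a common wall are mapped to opposite sides of the image of that wall. So $f$ is one-to-one on their union, which proves (a).

For (b), suppose that $t\in F$; then $t\neq s$ by (a). Write $x=x'+\lambda e_t$ with $x'$ in the cone $F\setminus\{t\}$. The classes of $x'$ and $e_s$ in the link of $t$ have the same image under the one-to-one function $f_t$. Hence $x'=e_s$. Then $a_s=a_s+\lambda a_t$, so $\lambda=0$ and $x=e_s$, a contradiction. □

We next recall Gale duality; see [6, Chapters 5 and 6]. We write $Q+p$ and $Q-p$ for the addition and deletion of a member.

**DEFINITION 2.** *A* diagram *in $R^m$ is a finite family $P$ of vectors such that $0$ lies in the convex hull of $P$, but not in the convex hull of any $m$ or fewer members. A* basis *is a set of $m+1$ members whose convex hull contains $0$. A family is in* general position *if any $m$ or fewer members are linearly independent.*

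Thus $T+s$ is a basis exactly when $s$ is a combination, with negative coefficients, of the $m$ independent vectors in $T$. The bases do not change under positive rescaling of the members or under small perturbations. We may therefore take the members to be unit vectors in general position.

For a diagram $P$, the set

$$X(P)=\Big\{x\in R^P:\ x\ge0,\ \sum_p x_p\,p=0,\ \sum_p x_p=1\Big\}$$

is a simple polytope of dimension $n=|P|-m-1$. Its normal fan is denoted by $\Sigma(P)$. The cones of $\Sigma(P)$ are the sets $P\setminus Q$, where $Q\subseteq P$ is a diagram, and the link of $P\setminus Q$ is $\Sigma(Q)$. In particular, the maximal cones are the complements of the bases. If every member is a ray, there are $n+r$ rays with $r=m+1$.

Conversely, let a simple $n$-polytope be described by $n+m+1$ affine inequalities, one for each facet and the others strict on the polytope. The homogenized slack vectors form a subspace of dimension $n+1$ in $R^{n+m+1}$. The columns of any $m$-row matrix with this kernel form a diagram $P$, and $X(P)$ is combinatorially equivalent to the given polytope.

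Fix a coherently oriented function on $\Sigma(P)$. For a diagram $Q\subseteq P$ we write $d[Q]=d(P\setminus Q)$, the degree of the function induced on $\Sigma(Q)$. This number is nondecreasing in $Q$.

**DEFINITION 3.** *A subset $Q\subseteq P$ is* branched *if it is a diagram and $d[Q]>1$. A* pentagon *is a diagram with $m+3$ members and exactly five bases. A member $s$ of a basis $B\subseteq Q$ is* locked *in $B$, relative to $Q$, if there is no $q\in Q\setminus B$ for which $B-s+q$ is a basis.*

By Proposition 2.1, every branched set contains a branched set with $m+3$ members and at least five bases, and a pentagon has degree one or two. On $\Sigma(Q)$, Lemma 2.2(a) says that $s$ is locked in the basis $Q\setminus F$.

Finally, we describe a way to produce functions on $\Sigma(P)$. Every point of $R^n$ is uniquely of the form $\sum z_pe_p$, where $z\in R^P$ is nonnegative and vanishes on some basis. For a subspace $\mathcal W\subseteq R^P$ of dimension $m+1$, let $f_{\mathcal W}$ send this point to the class of $z$ in $R^P/\mathcal W$. This function is coherently oriented under the following condition.

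**(C)** *No nonzero element of $\mathcal W$ vanishes on a basis. Whenever $T+s$ and $T+t$ are bases, a nonzero element of $\mathcal W$ vanishing on $T$ has the same sign at $s$ and at $t$.*

Indeed, the first requirement makes all the pieces nonsingular. The element in the second is a linear relation that places $a_s$ and $a_t$ on opposite sides of the image of the common wall.

## 3. Fans on which four is the exact bound.

Let $P$ be a diagram of unit vectors in general position in $R^2$. After a rotation, write

$$p_i=\eta_i(\cos\theta_i,\sin\theta_i),\qquad 0=\theta_1<\dots<\theta_N<\pi,\qquad \eta_i=\pm1,\quad \eta_1=1.$$

Three members, taken in this order, form a basis exactly when their signs alternate. Put $\eta_{N+1}=-1$. The sequence $\eta_1,\dots,\eta_{N+1}$ has an odd number $2k+1$ of sign changes. The integer $k=k(P)\ge1$ does not depend on which member is numbered first.

**THEOREM 3.1.** *For a planar diagram $P$ in general position, $D(\Sigma(P))=\{1,k(P)\}$. The branching number is five if $k(P)\ge2$, and at most four if $k(P)=1$.*

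*Proof.* Five members with alternating signs have five bases. A five-member diagram with $k=1$ splits cyclically into three runs. Its bases are the transversals of these runs, so there are at most four. Thus the pentagons in $P$ are the alternating subsequences of length five. They exist exactly when $k\ge2$, which proves the second assertion.

Let $\mathcal W$ consist of the restrictions to $P$ of the quadratic forms on $R^2$. A nonzero form cannot vanish on three distinct lines. The forms vanishing at two members $t,u$ are the multiples of $x\mapsto\det(t,x)\det(x,u)$, and this form is positive at every negative combination of $t$ and $u$. Hence (C) holds.

There are $k$ indices $i$ with $(\eta_i,\eta_{i+1})=(-1,1)$, and they satisfy $1<i<N$. For each of them, take the form that vanishes at $p_i,p_{i+1}$ and equals one at $p_1$. It is positive at all members other than $p_i,p_{i+1}$. Replacing its value at $p_1$ by zero gives a nonnegative vector whose zero set is the basis $\{p_1,p_i,p_{i+1}\}$. These $k$ vectors are distinct and congruent modulo $\mathcal W$. Therefore $d(f_{\mathcal W})\ge k$.

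It remains to show that any coherently oriented $f$ with $d(f)>1$ has degree $k$. Some pentagon is branched, and we first show that all are. A triangulated 2-sphere with at most six vertices has at most two vertices of valence five, because its graph contains no $K_{3,3}$. By Proposition 2.1(b) and (c), two pentagons with four common members therefore have the same degree.

If a pentagon begins with a minus sign, replace its last member by $p_1$. If it begins with a plus sign, replace its members, from left to right, by the first members of the first five runs of $\eta_1,\dots,\eta_N$. Each step gives a pentagon, and the final pentagon is always the same. So all pentagons are branched.

We now prove $d[Q]=k(Q)$ for all diagrams $Q\subseteq P$, by induction on $|Q|$. The case $k(Q)=1$ follows from Proposition 2.1, so let $k(Q)\ge2$.

Suppose that two cyclically consecutive members $s,s'$ of $Q$ have no sign change between them. Then $s$ can be replaced by $s'$ in any basis, so $s$ is never locked. By Lemma 2.2(a) and (2),

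$$d[Q]=d[Q-s]=k(Q-s)=k(Q).$$

Otherwise $Q=\{q_1,\dots,q_{2l+1}\}$ with alternating signs and $l=k(Q)$. The member $s=q_2$ is locked only in the basis $\{q_1,q_2,q_3\}$. For the function induced on $\Sigma(Q)$, write

$$a_s=\sum_{i=4}^{2l+1}c_i\,a_{q_i}.$$

For $2\le i\le l$, the pentagon $\{q_1,q_2,q_3,q_{2i},q_{2i+1}\}$ is branched. On its fan, the image of $e_s$ has a second preimage by (2). By Lemma 2.2(a), that preimage is interior to the sector $\{q_{2i},q_{2i+1}\}$. Hence $c_{2i},c_{2i+1}>0$.

It follows that on $\Sigma(Q)$ the point $a_s$ has exactly one preimage other than $e_s$, and this preimage is interior to a maximal cone. Since $k(Q-s)=l-1$, formula (2) gives $d[Q]=d[Q-s]+1=l$. □

**THEOREM 3.2.** *Let $\Sigma$ be a fan in $R^n$ with $n+r$ rays, where $r\le3$ or $n\le3$. Then the following are equivalent:*

(a) *every function on $\Sigma$ whose inverse satisfies (1) around $(0,0)$ is one-to-one;*

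(b) *$\Sigma$ is forcing;*

(c) *the branching number of $\Sigma$ is at most four.*

*Proof.* The equivalence of (a) and (b), and the implication (c) ⟹ (b), follow from [5, Theorem 3.2]. Assume that the branching number is at least five, so that $r\ge3$. We construct a coherently oriented function that is not one-to-one.

Let $r=3$. Mani's theorem [9] states that every triangulated $(n-1)$-sphere with at most $n+3$ vertices is isomorphic to the boundary of a simplicial polytope. So $\Sigma$ is combinatorially $\Sigma(P)$ for a planar diagram, and Theorem 3.1 applies.

If $n=2$ and there are $N\ge5$ rays, send the $i$th generator to $(\cos(4\pi i/N),\sin(4\pi i/N))$.

For $n=3$, we prove the following by induction on the number $N$ of vertices. An oriented triangulated 2-sphere with a vertex of valence at least five admits vectors $a_v\in R^3$ such that every triangle has positive determinant and the cones of two triangles share an interior point. The case $N=6$ is the case $r=3$.

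Let $N\ge7$. By Steinitz's theorem on contractions [16], some edge can be contracted to give a triangulated sphere. We can choose the edge so that a vertex of valence at least five remains. For $N\ge8$ this is automatic, by Euler's formula. For $N=7$ it could fail only if the contraction gives the octahedron. The original sphere is then the pentagonal bipyramid or the octahedron with one triangle subdivided. Each of these has an edge whose endpoints have valences five and four and exactly two common neighbors. Contracting that edge gives a vertex of valence five.

Let the chosen edge be $uv$, lying in the oriented triangles $uvx$ and $vuy$, and let $w$ be the contracted vertex. Take vectors for the smaller sphere and perturb them so that $a_w,a_x,a_y$ are independent. Choose $h$ with $\det(h,a_w,a_x)>0$ and $\det(a_w,h,a_y)>0$. Put $a_v=a_w$ and $a_u=a_w+th$. For small $t>0$, all determinants are positive and the overlap persists. □

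## 4. Fans with dense diagrams.

A set of unit vectors in $R^m$ is *$\varepsilon$-dense* if every unit vector is within distance $\varepsilon$ of it. By Theorem 3.1, sufficiently dense planar diagrams never give forcing fans. In all higher dimensions the opposite is true.

**THEOREM 4.1.** *For every $m\ge3$ there is $\varepsilon>0$ such that the following hold for every $\varepsilon$-dense diagram $P$ of unit vectors in $R^m$. Put $r=m+1$ and $n=|P|-r$.*

(a) *The fan $\Sigma(P)$ in $R^n$ has $n+r$ rays and branching number $r+2$.*

(b) *Every coherently oriented function on $\Sigma(P)$ is one-to-one.*

(c) *Let $g$ be piecewise affine, and suppose that its directional derivative $g'(x^*;\cdot)$ is a function on $\Sigma(P)$. If $g^{-1}$ satisfies (1) around $(g(x^*),x^*)$, then $g$ has a single-valued Lipschitzian local inverse at $x^*$.*

We prove (b) by contradiction. Until that proof is complete, fix $m\ge3$ and a sequence of diagrams $P_\nu$ of unit vectors in general position, where $P_\nu$ is $\varepsilon_\nu$-dense and $\varepsilon_\nu\to0$. Fix also a coherently oriented function on each $\Sigma(P_\nu)$. Degrees of subsets of $P_\nu$ refer to this function.

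Convergence of subsets $Q_\nu\subseteq P_\nu$ means that they have a fixed size and converge member by member. Every finite family of unit vectors is such a limit. The next three statements apply equally to subsequences.

**PROPOSITION 4.2.** *If $S_\nu\subseteq P_\nu$ converges to a pentagon, then $S_\nu$ is not branched for large $\nu$.*

*Proof.* Number the members of a pentagon so that its bases are the complements of $\{1,2\},\{2,3\},\{3,4\},\{4,5\},\{5,1\}$. The pentagons of unit vectors numbered in this way form an open set $\Pi\subseteq(S^{m-1})^{m+3}$.

*Step 1: the degree is locally constant.* Let $y\in\Pi$. Its members are distinct, since any two occur in a common basis. Repeat one member $y_i$. The result is a diagram whose fan is a triangulated 2-sphere (a wedge, as in [1], or a bipyramid). Deleting either copy of $y_i$ leaves five bases. Deleting any other member leaves at most four, because at most two bases of $y$ avoid that member. So the two copies have valence five, and all other rays have valence at most four.

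Choose disjoint neighborhoods $U_i$ of the $y_i$ so small that these descriptions persist whenever one point is chosen from each $U_i$, with possibly a second point from one of them. Consider two selections from $P_\nu$ that differ in one place. Proposition 2.1(c), applied to their union, shows that their degrees have the same parity. Both degrees are one or two, so they are equal. Thus, for each $\nu$, the degree is constant on the selections from $P_\nu$ in the box $\prod U_i$.

A path in $\Pi$ is covered by finitely many such boxes, and two overlapping boxes contain a common selection from $P_\nu$ for large $\nu$. Hence two sequences whose limits lie in the same path component of $\Pi$ eventually have equal degrees.

*Step 2: $\Pi$ is connected up to renumbering.* Regard $y$ as an $m\times(m+3)$ matrix. We may ignore the lengths of its columns. Its kernel has the form

$$\{(\varphi_1(u),\dots,\varphi_{m+3}(u)):u\in R^3\}.$$

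Here the linear functionals $\varphi_1,\dots,\varphi_5$ define the successive facets of a cone over a convex five-sided polygon, and the others are positive on that cone away from the origin. Conversely, every such family of functionals gives a pentagon.

After a linear change of $u$, the polygon lies in the plane $u_3=1$ and is numbered counterclockwise. These polygons form a path-connected set. The remaining data are five positive scale factors and $m-2$ interior points of the dual cone. So the kernels form a path-connected set.

A matrix of rank $m$ is determined by its kernel up to left multiplication by $GL_m(R)$, which has two components. Therefore every $y$ can be joined in $\Pi$ to $y^0$ or to $Jy^0$, where $J$ is a reflection and $y^0$ is any fixed element. Choose $y^0$ to come from the regular polygon, with symmetrically chosen functionals. The renumbering $(2\,5)(3\,4)$ is an even permutation that preserves $\ker y^0$ and reverses its orientation. It therefore takes $y^0$ to $My^0$ with $\det M<0$, which lies in the component of $Jy^0$.

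Renumbering does not affect degrees. By Step 1, any two sequences converging to pentagons eventually have equal degrees.

*Step 3: parity.* A cube with one corner cut off is a simple 3-polytope with seven facets: one has three sides, three have four, and three have five. Since $m+4\ge7$, it is combinatorially $X(Z)$ for a diagram $Z$ in $R^m$ with $m+4$ members. Take $Z_\nu\subseteq P_\nu$ converging to $Z$.

For large $\nu$, the three rays of valence five in $\Sigma(Z_\nu)$ all have degree $d[S_\nu]$, by Step 2. The other rays have degree one. By Proposition 2.1(c), the number $3(d[S_\nu]-1)$ is even. Since $d[S_\nu]\le2$, we get $d[S_\nu]=1$. □

**PROPOSITION 4.3.** *If $Q_\nu\subseteq P_\nu$ converges to a family in general position, then $Q_\nu$ is not branched for large $\nu$.*

*Proof.* Otherwise, along a subsequence, there are branched sets $S_\nu\subseteq Q_\nu$ with $m+3$ members that converge to a diagram $S$ in general position. We find a vector $p$ such that every ray of $\Sigma(S+p)$ other than $p$ has valence at most five.

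Let $K$ be the three-dimensional space of linear dependences of $S$, and let $\varphi_s$, $s\in S$, be the coordinate functionals on $K$. They generate a cone over a convex polygon. Those belonging to edges of $X(S)$ give its vertices, and the others give interior points.

For $h\in R^S$, put $p=-\sum h_s s$. The linear dependences of $S+p$ are the vectors $(x+th,t)$ with $x\in K$. For generic $h$, the bases containing $p$ therefore correspond to the vertices of

$$\{x\in K:\ \varphi_s(x)+h_s\ge0\ \text{ for all } s\in S\}.$$

The complement of such a basis is the triple of active constraints. These triples form the regular triangulation of the configuration $(\varphi_s)$ with heights $h$; see [3]. The sphere $\Sigma(S+p)$ consists of this triangulation and the cone from $p$ over its boundary.

Every triangulation of a convex polygon by diagonals is regular [3], and interior points can be left unused by giving them large heights. Choose the zigzag triangulation, in which each vertex meets at most two diagonals. Then every ray other than $p$ has valence at most five. This holds for an open set of heights, and hence for an open set of vectors $p$. We may take $p$ to be a unit vector with $S+p$ in general position.

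Let $p_\nu\in P_\nu$ tend to $p$. In $\Sigma(S_\nu+p_\nu)$, the ray $p_\nu$ has degree $d[S_\nu]>1$. By Proposition 2.1(c), a second ray has degree greater than one. For large $\nu$, its valence must be five. Deleting this second ray and passing to a subsequence gives branched sets converging to a pentagon, contrary to Proposition 4.2. □

To deal with subsets whose limits are degenerate, we separate the members that may be in special position from the rest.

**DEFINITION 4.** *An* admissible sequence of order $j$ *consists of disjoint sets $A_\nu,G_\nu\subseteq P_\nu$, given for infinitely many $\nu$, with the following properties.*

(i) *The members of $A_\nu$ are numbered $1,\dots,j$, and $G_\nu$ converges to a family $G$.*

(ii) *For each $I\subseteq\{1,\dots,j\}$ with $|I|\le m$, the span of the members of $A_\nu$ indexed by $I$ converges to a subspace $L_I$ of dimension $|I|$.*

(iii) *For each such $I$, any $m-|I|$ or fewer members of $G$ are linearly independent modulo $L_I$.*

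Deleting the member with a given number from each $A_\nu$ preserves admissibility. So does appending to $G_\nu$ a point $p_\nu\in P_\nu$ whose limit avoids a certain finite union of proper subspaces, namely the spaces $L_I+\operatorname{span}\Gamma$ with $\Gamma\subseteq G$ and $|I|+|\Gamma|<m$. We call this *appending a generic point*.

The following lemma is proved in the Appendix.

**LEMMA 4.4.** *Let $(A_\nu,G_\nu)$ be admissible of order $j\ge1$, with $G\ne\emptyset$. After passing to a subsequence and appending at most one generic point, one can choose $s_\nu\in A_\nu$ with the following property: relative to $A_\nu\cup G_\nu$, the member $s_\nu$ is not locked in any basis that contains $A_\nu$.*

*Proof of Theorem 4.1.* (a) A sufficiently dense $P$ contains two disjoint bases, so all its members are rays. It also contains a small perturbation of a fixed diagram $S$ for which $X(S)$ is a polygon with $m+3$ sides. The branching number is therefore $m+3=r+2$.

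(b) Suppose that no $\varepsilon$ works. After small perturbations, we have a sequence $P_\nu$ as above in which every $P_\nu$ is branched. Choose branched subsets $A_\nu$ with $m+3$ members. By compactness of the Grassmannians, $(A_\nu,\emptyset)$ is admissible along a subsequence.

Among all admissible sequences for which every set $Q_\nu=A_\nu\cup G_\nu$ is branched, take one of least order $j$. Proposition 4.3 gives $j\ge1$. Append generic points near the vertices of a regular simplex, so that $G_\nu$ is a diagram for large $\nu$. Then apply Lemma 4.4. These operations preserve the order, and the enlarged sets $Q_\nu$ are still branched.

Consider the function induced on $\Sigma(Q_\nu)$. Since $G_\nu$ is a diagram, $A_\nu$ is a cone of this fan. By the minimality of $j$, for large $\nu$ we have

$$d[Q_\nu-t]=1\qquad\text{for every } t\in A_\nu.$$

In other words, every ray in $A_\nu$ has degree one.

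Since $d[Q_\nu]>1$, formula (2) shows that the image of $e_{s_\nu}$ has a second preimage. Let it lie in the maximal cone $Q_\nu\setminus B$, where $B$ is a basis. By Lemma 2.2(a), $s_\nu$ is locked in $B$. By Lemma 2.2(b), $B$ contains $A_\nu$. This contradicts Lemma 4.4.

(c) By [5, Theorem 3.2], $g'(x^*;\cdot)$ is coherently oriented. By (b), it is a homeomorphism, and its inverse is piecewise linear. Finally, $g(x^*+h)=g(x^*)+g'(x^*;h)$ for small $h$. □

**COROLLARY 4.5.** *Fix $r\ge3$, and let $P$ consist of $n+r$ independent uniformly distributed unit vectors in $R^{r-1}$.*

(a) *If $r\ge4$, then with probability at least $1-Ce^{-cn}$, $P$ is a diagram and $\Sigma(P)$ is a forcing fan with $n+r$ rays and branching number $r+2$. Here $C,c>0$ depend only on $r$.*

(b) *If $r=3$, then with probability tending to one, $P$ is a diagram and $D(\Sigma(P))=\{1,k\}$, where $k/n\to1/4$ in probability.*

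*Proof.* Almost surely $P$ is in general position. Cover the sphere by finitely many caps of diameter less than $\varepsilon$. The probability that $P$ misses one of them decays exponentially in $n$, so Theorem 4.1 gives (a).

In the plane, given the lines spanned by the members, their signs along these lines are independent and uniform. The number of sign changes thus differs by at most one from a binomial variable with parameters $n+2$ and $1/2$. Theorem 3.1 gives (b). □

**COROLLARY 4.6.** *The normal fan of any simple polytope is combinatorially equivalent to a link in a forcing fan.*

*Proof.* By adding strictly redundant inequalities, represent the polytope by a diagram $Q$ of unit vectors in general position in $R^m$, with $m\ge3$. Enlarge $Q$ to an $\varepsilon$-dense family $P$ in general position. Then $\Sigma(P)$ is forcing, and $\Sigma(Q)$ is the link of its cone $P\setminus Q$. □

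**Remarks.** The fans of Theorem 4.1 satisfy none of the conditions of Scholtes [14]. Start with a 2-face of $X(P)$ having at least five vertices, and enlarge it one dimension at a time. Each step adds at least two vertices, since a simple pyramid is a simplex. So for every $l=2,\dots,n$, some cone of codimension $l$ lies in more than $2l$ maximal cones.

The theorem can also be read as a statement about a mixed complementarity problem. Let $P$ be as in Theorem 4.1 and let $W$ be a $|P|\times r$ matrix of rank $r$. Given $q$, one seeks $x$ and $y$ with

$$x\in X(P),\qquad Wy+q\ge0,\qquad x^T(Wy+q)=0.$$

The vectors $z=Wy+q$ arising from solutions correspond to the preimages of the class of $q$ under $f_{\mathcal W}$, where $\mathcal W$ is the column space of $W$. Hence the sign condition (C) guarantees that, for every $q$, a solution exists and its component $y$ is unique. For $r=3$, the quadratic forms in the proof of Theorem 3.1 satisfy (C) and give $k(P)$ values of $y$ for generic $q$.

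Our proof uses compactness and gives no explicit value of $\varepsilon$. The dimensions of our fans grow with $r$, and we do not decide whether forcing fans of a fixed dimension $n\ge4$ can have unbounded branching numbers.

## 5. Appendix.

*Proof of Lemma 4.4.* If $j>m+1$, no basis contains $A_\nu$. If $j=m+1$, the only candidate is $A_\nu$ itself. When it is a basis, take any $g\in G_\nu$. The polytope $X(A_\nu+g)$ is a segment, and its other endpoint is a basis $A_\nu-s_\nu+g$. This settles these two cases.

Assume now that $1\le j\le m$. We pass to subsequences freely. Put

$$E_\nu=\operatorname{span}A_\nu,\qquad C_\nu=-\operatorname{cone}A_\nu,\qquad E=L_{\{1,\dots,j\}}.$$

Let $H_{\nu,i}$ be the hyperplane of $E_\nu$ spanned by all members of $A_\nu$ except the $i$th, and let $H_i\subset E$ be its limit. For $\Gamma\subseteq G$, let $\Gamma_\nu$ be the corresponding subset of $G_\nu$.

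We may assume that the collection $\mathcal G$ of those $\Gamma$ for which $A_\nu\cup\Gamma_\nu$ is a basis does not depend on $\nu$. If $\mathcal G$ is empty, there is nothing to prove. Otherwise, we shall append a point that lies just outside a suitable facet of $C_\nu$.

Each $\Gamma\in\mathcal G$ has $m+1-j$ members. The positive dependence of the basis $A_\nu\cup\Gamma_\nu$ gives a convex combination $\gamma_\nu$ of $\Gamma_\nu$ in the relative interior of $C_\nu$. We may assume that its coefficients converge, so that

$$\gamma_\nu\to\gamma=\sum_{g\in\Gamma}\alpha_g\,g\in E.$$

Any $m-j$ members of $G$ are independent modulo $E$, so every $\alpha_g$ is positive. Also $\Gamma$ is independent modulo each $H_i$, and hence

$$R^m=H_i\oplus\operatorname{span}\Gamma,\qquad\gamma\notin H_i\qquad(i=1,\dots,j). \tag{3}$$

*Choice of the facet.* Fix one member of $\mathcal G$, with corresponding points $\gamma^0_\nu\to\gamma^0$. Choose $w\in E$ strictly on the other side of $H_1$ from $\gamma^0$, and outside all the proper subspaces $L_I+R\gamma^0$ of $E$ with $|I|=j-2$. By this choice and (3), the segment $[\gamma^0,w]$ meets none of these $L_I$.

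Take $w_\nu\in E_\nu$ tending to $w$. For large $\nu$, the hyperplane $H_{\nu,1}$ strictly separates $w_\nu$ from $\gamma^0_\nu$, so $w_\nu\notin C_\nu$. The segment $[\gamma^0_\nu,w_\nu]$ therefore contains a relative boundary point $z_\nu$ of $C_\nu$. We may assume that

- $z_\nu$ lies in the facet $F_\nu=C_\nu\cap H_{\nu,i}$, for a fixed $i$;
- $z_\nu\to z\in[\gamma^0,w]\cap H_i$;
- the inner unit normals $u_\nu\in E_\nu$ of these facets converge to $u$.

Let $s_\nu$ be the $i$th member of $A_\nu$, so that $F_\nu=-\operatorname{cone}(A_\nu-s_\nu)$.

The relative boundary of $F_\nu$ is contained in subspaces that converge to spaces $L_I$ with $|I|=j-2$, and $z$ lies in none of the latter. Since $z_\nu\in F_\nu$, there is $\rho>0$ such that, for large $\nu$,

$$\{x\in H_{\nu,i}:\ \|x-z\|<\rho\}\subseteq\operatorname{ri}F_\nu. \tag{4}$$

When $j=1$, we have $z=0$ and both sides of (4) equal $\{0\}$.

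For every $\Gamma\in\mathcal G$, passing to the limit gives $\langle u,\gamma\rangle\ge0$, and (3) makes this inequality strict. Put $p^0=z-\delta u$, where $\delta>0$ is small.

*Points near $p^0$ can replace $s_\nu$.* For $\Gamma\in\mathcal G$, put $t=\delta/\langle u,\gamma\rangle$ and write

$$p^0=(p^0+t\gamma)-\sum_{g\in\Gamma}t\alpha_g\,g.$$

The first term lies in $H_i$. Fix $\delta$ so small that, for every $\Gamma\in\mathcal G$, this term is at distance less than $\rho$ from $z$. The coefficients on $\Gamma$ are negative.

By (3), the projections associated with $R^m=H_{\nu,i}\oplus\operatorname{span}\Gamma_\nu$ converge. So these strict inequalities persist for all $p$ in a fixed neighborhood $U$ of $p^0$ and all large $\nu$. Together with (4), this gives:

(I) Every $p\in U$ is a combination of $(A_\nu-s_\nu)\cup\Gamma_\nu$ with negative coefficients, for each $\Gamma\in\mathcal G$.

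*Points near $p^0$ create no new basis containing $A_\nu$.* Let $\Gamma'\subseteq G$ have $m-j$ members, so that $R^m=E\oplus\operatorname{span}\Gamma'$. The $E$-component of $p^0$ is $p^0$ itself, and $\langle u,p^0\rangle=-\delta<0$.

After shrinking $U$, the $E_\nu$-component of every $p\in U$ along $\operatorname{span}\Gamma'_\nu$ has negative inner product with $u_\nu$, for all large $\nu$ and all such $\Gamma'$. That component is therefore not in $C_\nu$. Hence:

(II) No $p\in U$ is a combination of $A_\nu\cup\Gamma'_\nu$ with negative coefficients.

The conclusions of (I) and (II) are unchanged when $p$ is multiplied by a positive number. We can therefore append a generic point $p_\nu\in P_\nu$ that satisfies both for large $\nu$. By (II), the bases in $A_\nu\cup G_\nu\cup\{p_\nu\}$ that contain $A_\nu$ are still exactly the sets $B=A_\nu\cup\Gamma_\nu$ with $\Gamma\in\mathcal G$. By (I), $B-s_\nu+p_\nu$ is a basis for each of them. So $s_\nu$ is locked in none. □
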